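# A short proof of the complexity bounds for an inexact accelerated proximal gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang, Sun and Toh proved that the accelerated proximal gradient (APG) method for a solvable convex composite problem keeps its $O(1/k^2)$ rate when the subproblems are solved approximately, provided that the scaled tolerances are summable and the metrics are nonincreasing. We give a short, self-contained proof of their bound, with smaller constants. When the remaining additive errors are included in the usual energy, the one-step inequality yields a perfect square, and the square root of the energy telescopes. No Gronwall-type lemma or preliminary bound on the iterates is needed. The same argument proves their bound for linearly constrained convex semidefinite programming (SDP) with infeasible iterates. If the SDP also satisfies the primal Slater condition, it gives the $O(1/k^2)$ rate with no boundedness assumption on the function values, iterates or multipliers.

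**Keywords:** Inexact accelerated proximal gradient method, Iteration complexity, Lyapunov function, Convex SDP

## 1 Introduction

Write $\mathcal S^n$ for the real symmetric matrices of order $n$, with the trace inner product and its norm. Given a differentiable convex function $f$ on $\mathcal S^n$, a surjective linear map $\mathcal A:\mathcal S^n\to\mathbb R^m$ and $b\in\mathbb R^m$, Jiang, Sun and Toh [8] studied the problem

$$(P)\qquad \min\{f(x):\ \mathcal A(x)=b,\ x\succeq0\}.$$

They treated it as an instance of the convex composite problem

$$\min\{F(x):=f(x)+g(x):\ x\in\mathcal X\},\tag{1}$$

and applied an inexact version of the APG method of Nesterov [9] and Beck and Teboulle [5]. Its $k$th subproblem uses a metric $\mathcal H_k$ and two tolerances: $\xi_k$ for errors in function values, and $\epsilon_k$ for the residual in the optimality condition. Their main theorem [8, Theorem 2.1] states that if (1) has a solution $x_*$ and $\mathcal H_1\succeq\mathcal H_2\succeq\cdots$ are positive definite, then

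$$0\le F(x_k)-F(x_*)\le\frac{4}{(k+1)^2}\Big((\sqrt\tau+\bar\epsilon_k)^2+2\bar\xi_k\Big),\tag{2}$$

where

$$\tau=\tfrac12\langle x_0-x_*,\mathcal H_1(x_0-x_*)\rangle,\qquad \bar\epsilon_k=\sum_{j=1}^k\epsilon_j,\qquad \bar\xi_k=\sum_{j=1}^k(\xi_j+\epsilon_j^2).$$

The difficulty lies in the residual, which enters the energy estimate multiplied by the unknown distance from an auxiliary point to $x_*$. The proof in [8] takes three lemmas. It treats the first iteration separately, introduces a sequence of accumulated errors, and solves three quadratic inequalities in turn. The argument is then repeated, with further terms, for infeasible iterates of $(P)$.

The shortest earlier route that we know is that of Schmidt, Le Roux and Bach [11], written for a fixed scalar metric; see also [1, Section 1.4] and [2]. One sums the energy estimates, bounds the unknown distances by a discrete Gronwall-type lemma [11, Lemma 1], and substitutes these bounds back into the sum. The lemma, which needs its own proof, says that for nonnegative sequences with $S_k$ nondecreasing,

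$$u_k^2\le S_k+\sum_{j=1}^k\epsilon_ju_j\ \text{ for all }k\quad\Longrightarrow\quad u_k\le\tfrac12\bar\epsilon_k+\big(S_k+\tfrac14\bar\epsilon_k^{\,2}\big)^{1/2}.$$

Applying it to the square root of the whole energy saves the substitution, but still requires the lemma. Other analyses avoid such a lemma by allowing no residual [13], or by changing the iteration so that it compensates for the residual [3, 6]. These do not cover the setting of (2).

Our purpose is to remove this stage of the proof while keeping the algorithm and the error conditions of [8]. We fix the last index $N$, add the known quantity $\sum_{k<j\le N}(\xi_j+\epsilon_j^2/4)$ to the $k$th energy, and call the result $R_k^2$. The one-step inequality, which the exact method needs as well, then gives

$$R_{k-1}^2\ \ge\ R_k^2-\epsilon_kR_k+\epsilon_k^2/4\ =\ (R_k-\epsilon_k/2)^2.$$

Hence $R_N\le R_0+\bar\epsilon_N/2$. This is the entire error analysis, and its conclusion is stronger than (2).

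Several ingredients come from earlier work. Deriving the one-step inequality from a single convex combination is standard [12, 11, 7]; see [4, Appendix A] for a recent account of the exact case. A distance that grows by at most the current error is the basis of Rockafellar's analysis of the proximal point method [10]. A square in the residual is completed in [6], for a modified iteration. Adding a tail of errors to an energy is also familiar. In [1], however, the tail involves the future iterates, and a Gronwall-type lemma is used first to show that it converges. What we add is the choice of a tail that depends only on the tolerances and completes the square for the whole energy.

Section 2 contains the complete proof of (2). In Section 3, we obtain the bound for infeasible iterates [8, Theorem 3.1] from the same lemma. We also show that, for summable tolerances and under the primal Slater condition, the boundedness hypothesis left unproved in [8, Remark 3.1] holds automatically. Section 4 gives two examples on the sharpness of these results.

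## 2 The inexact APG method and its complexity

Let $\mathcal X$ be a finite-dimensional Hilbert space, let $f:\mathcal X\to\mathbb R$ be convex and differentiable, and let $g:\mathcal X\to\mathbb R\cup\{+\infty\}$ be proper and convex. Assume that (1) has a solution $x_*$. Let $\{\xi_k\}$ and $\{\epsilon_k\}$ be nonnegative sequences.

**Algorithm 1** ([8]). Take $y_1=x_0\in\mathcal X$ and $t_1=1$. For $k=1,2,\dots$, do the following.

**Step 1.** Choose a self-adjoint operator $\mathcal H_k\succ0$ and put
$$q_k(x)=f(y_k)+\langle\nabla f(y_k),x-y_k\rangle+\tfrac12\langle x-y_k,\mathcal H_k(x-y_k)\rangle.$$
Find $x_k\in\operatorname{dom}g$ and $\gamma_k\in\mathcal X$ such that

$$f(x_k)\le q_k(x_k)+\xi_k/(2t_k^2),\tag{3}$$

$$g(x)\ge g(x_k)+\langle\gamma_k,x-x_k\rangle-\xi_k/(2t_k^2)\quad\text{for all }x\in\mathcal X,\tag{4}$$

$$\|\mathcal H_k^{-1/2}\delta_k\|\le\epsilon_k/(\sqrt2\,t_k),\quad\text{where }\delta_k:=\nabla q_k(x_k)+\gamma_k.\tag{5}$$

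**Step 2.** Set $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$.

**Step 3.** Set $y_{k+1}=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1})$.

Conditions (3)–(5) are conditions (11)–(12) of [8]. We put $t_0=0$ and $\mathcal H_0=\mathcal H_1$, and read any term with the factor $t_0$ as zero. By Step 2,

$$t_k^2-t_k=t_{k-1}^2,\qquad t_k\ge(k+1)/2\qquad(k\ge1).\tag{6}$$

Let $s_0=x_0$, and define $s_k$ for $k\ge1$ by the first equation below. The second equation restates Step 3 and the choice of $y_1$:

$$s_k=t_kx_k-(t_k-1)x_{k-1},\qquad s_{k-1}=t_ky_k-(t_k-1)x_{k-1}.\tag{7}$$

We use the norms and the energy

$$|x|_k=\big(\tfrac12\langle x,\mathcal H_kx\rangle\big)^{1/2},\qquad E_k(v)=t_k^2\big(F(x_k)-F(v)\big)+|s_k-v|_k^2.$$

The following is the usual one-step inequality; compare [8, Lemma 2.2].

**Lemma 2.1.** *Suppose that (3)–(5) and $\mathcal H_{k-1}\succeq\mathcal H_k$ hold at a given index $k\ge1$. Then, for every $v\in\operatorname{dom}g$,*

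$$E_{k-1}(v)\ge E_k(v)-\epsilon_k|s_k-v|_k-\xi_k.\tag{8}$$

*Proof.* Let $w=(1-1/t_k)x_{k-1}+v/t_k$. Since $q_k$ is quadratic,
$$q_k(w)=q_k(x_k)+\langle\nabla q_k(x_k),w-x_k\rangle+|x_k-w|_k^2.$$
Using first the convexity of $f$, and then (3) and (4), we obtain

$$F(w)+|y_k-w|_k^2\ \ge\ q_k(w)+g(w)\ \ge\ F(x_k)+|x_k-w|_k^2-\langle\delta_k,x_k-w\rangle-\xi_k/t_k^2.\tag{9}$$

Subtract $F(v)$ and multiply by $t_k^2$. By (7), $t_k(y_k-w)=s_{k-1}-v$ and $t_k(x_k-w)=s_k-v$. The left side is then at most $E_{k-1}(v)$, by the convexity of $F$, (6) and $\mathcal H_k\preceq\mathcal H_{k-1}$. The right side equals $E_k(v)-t_k\langle\delta_k,s_k-v\rangle-\xi_k$. Finally, (5) and the Cauchy–Schwarz inequality give $t_k\langle\delta_k,s_k-v\rangle\le\epsilon_k|s_k-v|_k$. $\square$

Put $\zeta_k=\xi_k+\epsilon_k^2/4$ and $\bar\zeta_k=\sum_{j=1}^k\zeta_j$, so that $\bar\zeta_k\le\bar\xi_k$.

**Theorem 2.1.** *Suppose that (3)–(5) and $\mathcal H_{k-1}\succeq\mathcal H_k\succ0$ hold for all $k\ge1$. Then, for every $N\ge1$,*

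$$0\le F(x_N)-F(x_*)\le\frac4{(N+1)^2}\Big(\sqrt{\tau+\bar\zeta_N}+\tfrac12\bar\epsilon_N\Big)^2.\tag{10}$$

*In particular, (2) holds.*

*Proof.* For $0\le k\le N$, let $R_k=\big(E_k(x_*)+\bar\zeta_N-\bar\zeta_k\big)^{1/2}$. Since $x_*$ minimizes $F$, we have $R_k\ge|s_k-x_*|_k$. Hence (8) gives

$$R_{k-1}^2\ \ge\ R_k^2-\epsilon_kR_k+\epsilon_k^2/4\ =\ (R_k-\epsilon_k/2)^2.\tag{11}$$

Thus $R_k\le R_{k-1}+\epsilon_k/2$, and so $R_N\le R_0+\bar\epsilon_N/2$. This proves (10), because $R_0^2=\tau+\bar\zeta_N$, $R_N^2\ge t_N^2(F(x_N)-F(x_*))$ and $t_N\ge(N+1)/2$.

To get (2), expand the square in (10). Its cross term satisfies
$$\bar\epsilon_N\sqrt{\tau+\bar\zeta_N}\le\bar\epsilon_N\sqrt\tau+\bar\epsilon_N\sqrt{\bar\zeta_N}\le\bar\epsilon_N\sqrt\tau+\tfrac14\bar\epsilon_N^{\,2}+\bar\zeta_N,$$
so the square is at most $\tau+\bar\epsilon_N\sqrt\tau+\frac12\bar\epsilon_N^{\,2}+2\bar\zeta_N\le(\sqrt\tau+\bar\epsilon_N)^2+2\bar\xi_N$. $\square$

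This completes the proof of the main theorem of [8]. When $\{\xi_k\}$ and $\{\epsilon_k\}$ are summable, the bound is $O(1/N^2)$.

## 3 Analysis of the method for $(P)$ with infeasible iterates

Let $\mathcal X=\mathcal S^n$, with $f$ and $\mathcal A$ as in the introduction. As in [8], we assume that there is a triple $(x_*,p_*,z_*)$ satisfying the KKT conditions

$$\mathcal A(x_*)=b,\qquad\nabla f(x_*)=\mathcal A^*p_*+z_*,\qquad\langle x_*,z_*\rangle=0,\qquad x_*,z_*\succeq0.\tag{12}$$

Let $\{\mu_k\}$ be a third nonnegative sequence.

**Algorithm 2** ([8]). Proceed as in Algorithm 1, but in Step 1 find $(x_k,p_k,z_k)$ such that (3) holds, (5) holds with $\gamma_k=-\mathcal A^*p_k-z_k$, and

$$x_k,z_k\succeq0,\qquad\langle x_k,z_k\rangle\le\xi_k/(2t_k^2),\qquad\|r_k\|\le\mu_k/t_k^2,\quad\text{where }r_k:=\mathcal A(x_k)-b.\tag{13}$$

In [8], the quantities $\langle\nabla q_k(x_k),x_k\rangle-\langle b,p_k\rangle$ are also required to be bounded, and $\mu_k/t_k^2$ and $\epsilon_k/t_k$ to be nonincreasing. We do not need these requirements.

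We work with the Lagrangian gap $\ell(x,p)=f(x)-f(x_*)-\langle p,\mathcal A(x)-b\rangle$. By (12) and the convexity of $f$,

$$\ell(x,p_*)\ge\langle z_*,x\rangle\ge0\qquad\text{for all }x\succeq0.\tag{14}$$

The $k$th step of Algorithm 2 is a step of Algorithm 1 for minimizing $\ell(\cdot,p_k)$ over the positive semidefinite cone. No new one-step calculation is therefore needed.

**Lemma 3.1.** *In Algorithm 2, suppose that $\mathcal H_{k-1}\succeq\mathcal H_k$. Then, for every $v\succeq0$,*

$$t_{k-1}^2\ell(x_{k-1},p_k)+t_k\ell(v,p_k)+|s_{k-1}-v|_{k-1}^2\ \ge\ t_k^2\ell(x_k,p_k)+|s_k-v|_k^2-\epsilon_k|s_k-v|_k-\xi_k.\tag{15}$$

*Proof.* Let $g(x)=\ell(x,p_k)-f(x)$ for $x\succeq0$, and $g(x)=+\infty$ otherwise. For $x\succeq0$, (13) gives
$$g(x)-g(x_k)-\langle\gamma_k,x-x_k\rangle=\langle z_k,x-x_k\rangle\ge-\xi_k/(2t_k^2).$$
So (4) holds at the index $k$. Apply Lemma 2.1 and use $t_k^2-t_{k-1}^2=t_k$. $\square$

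Following [8], put $\chi_1=0$, $\chi_k=\|p_k-p_{k-1}\|\mu_{k-1}$ for $k\ge2$, and
$$\bar\chi_k=\sum_{j=1}^k\chi_j,\qquad M_k=\max_{1\le j\le k}\sqrt{(\|p_*\|+\|p_j\|)\mu_j}.$$

**Theorem 3.1.** *Suppose that (12) holds and that Algorithm 2 is run with $\mathcal H_{k-1}\succeq\mathcal H_k\succ0$ for all $k$. Then, for every $N\ge1$,*

$$-\frac{4\|p_*\|\mu_N}{(N+1)^2}\le f(x_N)-f(x_*)\le\frac4{(N+1)^2}\Big((\sqrt\tau+\bar\epsilon_N)^2+\|p_N\|\mu_N+\bar\epsilon_NM_N+2(\bar\zeta_N+\bar\chi_N)\Big).\tag{16}$$

*Proof.* The lower bound follows from (14) at $x=x_N$, together with (13) and (6). For $1\le k\le N$, (13) and (14) also give
$$t_k^2\ell(x_k,p_k)\ge\langle p_*-p_k,t_k^2r_k\rangle\ge-M_N^2,\qquad t_{k-1}^2\ell(x_{k-1},p_k)\le t_{k-1}^2\ell(x_{k-1},p_{k-1})+\chi_k.$$
By the first inequality, the numbers
$$R_k=\Big(t_k^2\ell(x_k,p_k)+M_N^2+|s_k-x_*|_k^2+\sum_{k<j\le N}(\zeta_j+\chi_j)\Big)^{1/2},\qquad0\le k\le N,$$
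are well defined and satisfy $R_k\ge|s_k-x_*|_k$. Since $\ell(x_*,p_k)=0$, the second inequality and (15) with $v=x_*$ yield (11) again. Hence $R_N\le R_0+\bar\epsilon_N/2$. With $Y=\bar\zeta_N+\bar\chi_N$, it follows that
$$t_N^2\ell(x_N,p_N)\le\Big(\sqrt{\tau+M_N^2+Y}+\tfrac12\bar\epsilon_N\Big)^2-M_N^2\le\tau+\bar\epsilon_N(\sqrt\tau+M_N)+\tfrac12\bar\epsilon_N^{\,2}+2Y,$$
where the cross term is estimated as in Theorem 2.1. Now use $t_N^2(f(x_N)-f(x_*))\le t_N^2\ell(x_N,p_N)+\|p_N\|\mu_N$ and (6). $\square$

This implies [8, Theorem 3.1], which has $2\bar\epsilon_NM_N$ and $\bar\xi_N$ in place of $\bar\epsilon_NM_N$ and $\bar\zeta_N$.

### 3.1 The rate without a bound on $\{p_k\}$

The upper bound in (16) involves the multipliers. In [8, Section 3.1], these are bounded under the primal Slater condition and the boundedness of $\{x_k\}$. The latter is derived from dual strict feasibility and the hypothesis that $\{f(x_k)\}$ is bounded above, which is left unproved in [8, Remark 3.1]. Yang and Lin [14] treat infeasibility through a different error criterion, based on a feasible point near each iterate.

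Here we keep Algorithm 2 and show that the primal Slater condition suffices. We move the comparison point $v$ so that the multiplier cancels from (15). The construction adapts the correction that [8, Section 2.1] applies to the iterates.

**Theorem 3.2.** *In addition to the assumptions of Theorem 3.1, suppose that $\{\xi_k\}$, $\{\epsilon_k\}$ and $\{\mu_k\}$ are summable, and that $\mathcal A(\hat x)=b$ for some $\hat x\succ0$. Then $|f(x_k)-f(x_*)|=O(1/k^2)$. In particular, $\{f(x_k)\}$ is bounded.*

*Proof.* By (6) and (7),

$$t_k(\mathcal A(s_k)-b)=t_k^2r_k-t_{k-1}^2r_{k-1},\tag{17}$$

and for $k\ge2$ this vector has norm at most $\mu_k+\mu_{k-1}$. Since $\mathcal A$ is surjective, we may define
$$d_k=\mathcal A^*(\mathcal A\mathcal A^*)^{-1}(\mathcal A(s_k)-b),\qquad\theta_k=\frac{\|d_k\|}{\lambda_{\min}(\hat x)},\qquad v_k=(1-\theta_k)x_*+\theta_k\hat x+d_k.$$
Then $\mathcal A(v_k)=\mathcal A(s_k)$. Also $\sum_kt_k\|d_k\|<\infty$, and hence $\sum_kt_k\|v_k-x_*\|<\infty$.

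Choose $K$ such that $\theta_k\le1$ for $k\ge K$. Since $\theta_k\hat x+d_k\succeq0$, we have $v_k\succeq0$ for these $k$. The function $\ell(\cdot,p_*)$ is differentiable and vanishes at $x_*$, so $\ell(v_k,p_*)=O(\|v_k-x_*\|)$. Together with (14), this shows that the numbers $\omega_k=\zeta_k+t_k\ell(v_k,p_*)$, $k\ge K$, are nonnegative and summable. For $k\ge K$, set
$$R_k(v)=\Big(t_k^2\ell(x_k,p_*)+|s_k-v|_k^2+\sum_{j>k}\omega_j\Big)^{1/2}\ \ge\ |s_k-v|_k.$$

By (17), the difference of the two sides of (15) contains $p_k$ only through the term $t_k\langle p_k,\mathcal A(s_k)-\mathcal A(v)\rangle$. At $v=v_k$ this term vanishes for every multiplier, so (15) remains true with $p_*$ in place of $p_k$. As in (11), we get $R_{k-1}(v_k)^2\ge(R_k(v_k)-\epsilon_k/2)^2$ for $k>K$. Since $a\mapsto\sqrt{c+a^2}$ is 1-Lipschitz for $c\ge0$, and $|\cdot|_{k-1}\le|\cdot|_0$, it follows that
$$R_k(v_k)\le R_{k-1}(v_k)+\epsilon_k/2\le R_{k-1}(v_{k-1})+|v_k-v_{k-1}|_0+\epsilon_k/2.$$
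The last two terms are summable, so $R_k(v_k)\le C$ for some constant $C$. For $k\ge K$, we conclude that
$$|f(x_k)-f(x_*)|\le\ell(x_k,p_*)+\|p_*\|\|r_k\|\le(C^2+\|p_*\|\mu_k)/t_k^2.\qquad\square$$

## 4 Examples

### 4.1 Example 1

The coefficient $\frac12$ of $\bar\epsilon_N$ in (10) cannot be replaced by a smaller constant. Fix $\tau\ge0$, $e>0$ and integers $N\ge J\ge1$. Put $\rho=\sqrt\tau+e/2$ and $c=2\rho/t_N^2$. On $\mathcal X=\mathbb R$, let $f(x)=cx$ and let $g$ be the indicator function of $[0,\infty)$, so that $x_*=0$. Take $x_0=\sqrt\tau$, $\mathcal H_k=2$ and $\xi_k=0$. Let $\epsilon_k=e/J$ for $k\le J$, and $\epsilon_k=0$ afterwards.

For $k\le N$, choose $\gamma_k=0$ and $x_k=y_k-c/2+\epsilon_k/(2t_k)$. Conditions (3)–(5) hold as long as $x_k\ge0$. By (6) and (7),
$$s_k=\sqrt\tau+\tfrac12\bar\epsilon_k-\rho\,t_k^2/t_N^2,\qquad t_k^2x_k=\sum_{j=1}^kt_js_j.$$
If $N$ is so large that $\rho t_J^2/t_N^2\le e/(2J)$, then $s_k\ge0$, and hence $x_k\ge0$, for all $k\le N$. Moreover,
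$$t_N^2F(x_N)\ge2\rho^2\sum_{k=J}^N\frac{t_k^2-t_{k-1}^2}{t_N^2}\Big(1-\frac{t_k^2}{t_N^2}\Big)\ \longrightarrow\ 2\rho^2\int_0^1(1-u)\,du=(\sqrt\tau+e/2)^2$$
as $N\to\infty$, because the partition $\{t_k^2/t_N^2\}$ of $[0,1]$ has mesh $1/t_N$. Also $2t_N/(N+1)\to1$, since $t_{k+1}-t_k\to\frac12$. As $\bar\epsilon_N=e$, and $\bar\zeta_N=e^2/(4J)$ can be made arbitrarily small, the claim follows.

### 4.2 Example 2

The Slater condition cannot be omitted from Theorem 3.2. On $\mathcal S^2$, take $f(x)=x_{22}$, $\mathcal A(x)=(x_{11},x_{12})$ and $b=0$. Then (12) holds with $x_*=0$, $p_*=0$ and $z_*=\operatorname{diag}(0,1)$. Let $\mathcal H_k$ be the identity, $\xi_k=\epsilon_k=0$, $\mu_k=2^{1-k}$ and $\sigma_k=2^{-k}/t_k^2$. Put
$$x_0=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad x_k=\begin{pmatrix}\sigma_k^2&\sigma_k\\\sigma_k&1\end{pmatrix},\qquad z_k=\begin{pmatrix}\sigma_k^{-2}&-\sigma_k^{-1}\\-\sigma_k^{-1}&1\end{pmatrix}.$$
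Conditions (3) and (13) hold. Every $y_k$ has $(2,2)$ entry $1$, so $\nabla q_k(x_k)-z_k$ has $(2,2)$ entry $0$ and equals $\mathcal A^*p_k$ for some $p_k$. Thus $\delta_k=0$, and this is a run of Algorithm 2 with summable tolerances. Yet $f(x_k)-f(x_*)=1$ for every $k$.
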